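# A short proof of the path theorem for normal map homotopies, with a corrected boundedness statement

Claude

*Autonomous unpublished manuscript*

**Abstract** Ferris, Munson and Ralph state five properties of the homotopy path of the normal map induced by a $C^1$ function and a polyhedral convex set. We give a short proof of four of them that uses no piecewise smooth continuation theory and no nonsmooth implicit function theorem. The remaining property, boundedness under a coercivity condition, is false as printed. We prove it for $C^2$ functions and almost all starting points in an explicit region, allowing the path to turn back in the homotopy parameter. Examples show that both changes are needed, and that in the unconstrained case the region is optimal up to a null set.

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be $C^1$ and let $C\subset\mathbb{R}^n$ be a nonempty polyhedral convex set. The associated variational inequality asks for $z\in C$ with $\langle f(z),c-z\rangle\ge 0$ for all $c\in C$. When $C$ is a box, this is the mixed complementarity problem. Writing $\pi_C$ for the Euclidean projection onto $C$, the solutions are the points $\pi_C(x)$ for which $x$ is a zero of the normal map [14]
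$$f_C(x)=f(\pi_C(x))+x-\pi_C(x).$$
A homotopy method chooses $a\in\mathbb{R}^n$ and follows the zeroes of
$$H^a_C(x,t)=(1-t)(x-a)+tf_C(x)$$
from $(a,0)$ towards $t=1$.

The method of Ferris, Munson and Ralph rests on a five-part theorem about this path [9, Theorem 1], whose proof draws on several theories. Existence and nondegeneracy (parts 1 and 2) come from Alexander, Li and Yorke [1], and boundedness (part 3) is quoted from Sellami [17]. Finite length (part 4) combines Robinson's nonsmooth implicit function theorem [13], the relations between invertibility, strong regularity and coherent orientation [14, 18], and an adaptation of an argument in [16]. Convergence for subanalytic $f$ (part 5) uses curve selection, following Facchinei and Pang [7]. We know of no simpler treatment of the whole theorem. The later analyses in [2, 5] concern smooth or smoothed homotopies.

Our proof replaces this material by three observations.

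- For $t<1$ the homotopy equation can be solved for $a$. Nondegeneracy then comes from the ordinary Sard theorem, applied on each face of each polyhedral piece.
- Near a solution with invertible directional derivative, the classical implicit function theorem covers the path by finitely many smooth arcs. This bounds its length, and we never need to know how the arcs fit together.
- A subanalytic path meets a ball in finitely many pieces, so it cannot keep leaving and returning to a limit point.

The ingredients have precedents. Viewing a path as a fiber of one map is the device of Kellogg, Li and Yorke [11]. Generic starting points are the theme of [6], and transversal crossing of facets is the idea of [1]. Working with one smooth piece at a time is familiar from [12], and finiteness arguments for convergence are standard in tame geometry; see [3] for related applications. The estimate in part 3 is the usual coercivity calculation.

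Part 3 cannot be proved as printed, because it is false. We prove a corrected version, and we prove parts 1, 2, 4 and 5 with no added hypotheses. Our account of [1, 7, 16, 17, 18] follows [9], and our counterexamples concern only the wording in [9].

Section 2 fixes notation and lists the standard facts we use. Section 3 contains the theorem and its proof, and Section 4 contains the counterexamples.

## 2 Background

### 2.1 Cells and paths

The *cells* of the normal manifold of $C$ are finitely many $n$-dimensional polyhedra that cover $\mathbb{R}^n$. Two cells that meet do so in a common face, and on each cell $\sigma$ the projection $\pi_C$ agrees with an affine map $\pi_\sigma$ [14]. Put
$$f_\sigma(x)=f(\pi_\sigma(x))+x-\pi_\sigma(x),\qquad g_\sigma(x,t)=(1-t)(x-a)+tf_\sigma(x).$$
These maps are defined everywhere and are as smooth as $f$. They agree with $f_C$ and $H^a_C$ when $x\in\sigma$.

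A zero $(x,t)$ of $H^a_C$ is *nondegenerate* if

(i) $x$ is interior to a unique cell, or lies in exactly two cells and is relatively interior to a facet that is their intersection; and

(ii) $\nabla g_\sigma(x,t)$ has rank $n$ for every cell $\sigma$ containing $x$.

Condition (i) holds whenever $x$ lies in no face of dimension at most $n-2$ of any cell. Indeed, near such a point every cell containing it is the whole space or a half-space, and the cells cover $\mathbb{R}^n$ and meet in common faces.

Let
$$Z^a_T=\{(x,t): 0\le t<T,\ H^a_C(x,t)=0\},\qquad Z^a=Z^a_1,$$
and let $P^a$ be the connected component of $Z^a$ containing $(a,0)$. A continuous map on an interval is *piecewise smooth* if each compact subinterval splits into finitely many closed intervals on which the map is $C^1$. A *parametrization* of $P^a$ is a piecewise smooth homeomorphism $\gamma:[0,L)\to P^a$ with $\gamma(0)=(a,0)$, where $0<L\le\infty$.

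We call $\hat x$ a *terminal point* if $(\hat x,1)$ lies in the closure of $P^a$. Given a parametrization, this means that $\gamma(r_k)\to(\hat x,1)$ for some sequence $r_k\to L$, because $t$ is bounded away from $1$ on each compact set $\gamma([0,r])$.

### 2.2 Standard tools

Besides the classical implicit function theorem, we use four general facts.

**(A)** If a map from an open subset of $\mathbb{R}^m$ to $\mathbb{R}^n$ is $C^k$ with $k\ge\max\{1,m-n+1\}$, then the points where its derivative is not surjective have an image of measure zero [15].

**(B)** A connected, separable, metrizable topological $1$-manifold with exactly one boundary point is homeomorphic to $[0,\infty)$ [10].

**(C)** The length of a continuous injective curve, defined on a compact interval, is the one-dimensional Hausdorff measure of its image [8, Lemma 3.2].

**(D)** Semialgebraic sets are subanalytic. So are finite products and intersections of subanalytic sets, and projections of bounded subanalytic sets. A bounded subanalytic set has finitely many connected components [4, Section 3].

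Here *subanalytic* has its standard meaning: near every point of the ambient space, the set agrees with the projection of a bounded semianalytic set. A function is subanalytic if its graph is. The abbreviated definition in [9] must also be read this way, since curve selection requires it.

## 3 Homotopy paths

The parts of the theorem are numbered as in [9].

**Theorem 1** *Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be $C^1$ and let $C$ be a nonempty polyhedral convex set. The following two statements hold for almost all $a\in\mathbb{R}^n$.*

1. *For some $T>0$ there is a piecewise smooth $x^a:[0,T)\to\mathbb{R}^n$, with $x^a(0)=a$, whose graph $\{(x^a(t),t):0\le t<T\}$ is a connected component of $Z^a_T$. If $f$ is $C^2$, then $P^a$ also has a parametrization.*

2. *The number $T$ can be chosen so that every point of this graph is nondegenerate. If $f$ is $C^2$, then every point of $Z^a$ is nondegenerate.*

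*The next three statements hold for every $a$ such that $P^a$ has a parametrization $\gamma:[0,L)\to P^a$.*

3. *Let $u\in C$ and $\rho>\|u\|$. Suppose that every $c\in C$ with $\|c\|=\rho$ satisfies*
$$\langle f(c),c-u\rangle\ge 0 \tag{3.1}$$
*and*
$$\langle c-a,c-u\rangle>0. \tag{3.2}$$
*Then $P^a$ is bounded and has a terminal point $\hat x$, and $f_C(\hat x)=0$.*

4. *If $\hat x$ is a terminal point and the directional derivative $f'_C(\hat x;\cdot)$ is invertible, then $\gamma$ has finite length and $\gamma(r)\to(\hat x,1)$ as $r\to L$.*

5. *If $\hat x$ is a terminal point, then $f_C(\hat x)=0$. If moreover $f$ is subanalytic, or there is a graph as in part 1 with $T>1$, then $\gamma(r)\to(\hat x,1)$ as $r\to L$.*

To recover the statements of [9], take any graph as in part 1 with $T\ge1$. Its portion over $[0,1)$ is $P^a$, so $\gamma(t)=(x^a(t),t)$ is a parametrization. The terminal points are then the limit points of $x^a(t)$ as $t\to1^-$. Thus parts 4 and 5 contain those of [9], and part 4 no longer needs $f$ to be $C^2$.

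In part 3, condition (3.2) is the added hypothesis. Since
$$\langle c-a,c-u\rangle=\left\|c-\tfrac12(a+u)\right\|^2-\tfrac14\|a-u\|^2,$$
it holds for all $a$ in the open ellipsoid
$$\|a+u\|+\|a-u\|<2\rho. \tag{3.3}$$
This ellipsoid contains $u$, and for $u=0$ it is the ball $\|a\|<\rho$. No starting point is excluded if (3.1) holds for arbitrarily large $\rho$, for example if $C$ is bounded.

**Proof** *Parts 1 and 2.* For $t<1$ we have
$$g_\sigma(x,t)=(1-t)\bigl(\Phi_\sigma(x,t)-a\bigr),\qquad\text{where}\quad \Phi_\sigma(x,t)=x+\frac{t}{1-t}f_\sigma(x).$$
The map $\Phi_\sigma$ does not depend on $a$. At a zero of $g_\sigma$ we have $\Phi_\sigma=a$ and $\nabla g_\sigma=(1-t)\nabla\Phi_\sigma$.

Apply (A) to the restriction of $\Phi_\sigma$ to $\operatorname{aff}F\times(-\infty,1)$, for every cell $\sigma$ and every proper face $F$ of $\sigma$. These domains have dimension at most $n$, so $C^1$ smoothness suffices. If $f$ is $C^2$, include $F=\sigma$ as well. We conclude that almost every $a$ is interior to a cell and has the following property for all these pairs $(\sigma,F)$:

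> $(*)$ If $(x,t)\in Z^a$ and $x\in F$, then $\nabla g_\sigma(x,t)$ maps the direction space of $\operatorname{aff}F\times\mathbb{R}$ onto $\mathbb{R}^n$.

Fix such an $a$. Property $(*)$ forces $\dim F\ge n-1$ for every face that is met, so (i) holds throughout $Z^a$. If $f$ is $C^2$, the case $F=\sigma$ gives (ii) throughout $Z^a$.

Near $(a,0)$ the map $H^a_C$ is $C^1$, and $\nabla_xH^a_C(a,0)=I$. By the implicit function theorem, its zeroes in an open neighborhood $U\times(-T,T)$ of $(a,0)$ form the graph of a $C^1$ function $x^a$. For small $T$, this function stays in the interior of one cell and $\nabla_xH^a_C$ is nonsingular along its graph. The graph over $[0,T)$ therefore consists of nondegenerate points. It is connected, and both open and closed in $Z^a_T$, so it is a component.

Now let $f$ be $C^2$. The only point of $Z^a$ with $t=0$ is $(a,0)$, and we have just seen that $Z^a$ is a half-open arc there. Consider $p=(x,t)\in Z^a$ with $t>0$. For each cell $\sigma$ containing $x$, condition (ii) shows that the zeroes of $g_\sigma$ near $p$ form a regular $C^1$ arc, tangent to $\ker\nabla g_\sigma(p)$. If $x$ is interior to $\sigma$, this arc is $Z^a$ near $p$.

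Otherwise $x$ is relatively interior to a facet $F=\sigma\cap\sigma'$. By $(*)$, $\nabla g_\sigma(p)$ is injective on the $n$-dimensional direction space of the hyperplane $\operatorname{aff}F\times\mathbb{R}$. The arc therefore crosses this hyperplane transversally, and near $p$ exactly one half of it lies in $\sigma\times\mathbb{R}$. The same holds for $\sigma'$ on the other side. The two halves meet only at $p$, and together they make up $Z^a$ near $p$.

Hence $P^a$ is a connected $1$-manifold whose only boundary point is $(a,0)$. By (B) it is a half-open arc. Its compact subarcs are finite unions of regular $C^1$ arcs, so arc length gives a parametrization.

*Part 3.* Let $(x,t)\in P^a$ and $z=\pi_C(x)$. The homotopy equation reads
$$(1-t)(z-a)+tf(z)+(x-z)=0. \tag{3.4}$$
Since $u\in C$, the projection inequality gives $\langle x-z,z-u\rangle\ge0$. Consequently
$$(1-t)\langle z-a,z-u\rangle+t\langle f(z),z-u\rangle\le0. \tag{3.5}$$
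By (3.1) and (3.2), it follows that $\|z\|\ne\rho$.

The convex set $\{c\in C:\langle c-a,c-u\rangle\le0\}$ contains $u$, and it contains $\pi_C(a)$ by (3.5) at $t=0$. It misses the sphere $\|c\|=\rho$ by (3.2), so $\|\pi_C(a)\|<\rho$. Connectedness gives $\|z\|<\rho$ on all of $P^a$, and (3.4) then bounds $x$.

Thus $P^a$ is bounded, and it is closed in $\mathbb{R}^n\times[0,1)$. It is not compact, being homeomorphic to $[0,L)$. Its closure must therefore contain a point $(\hat x,1)$, and by continuity $f_C(\hat x)=H^a_C(\hat x,1)=0$.

*Part 4.* Again $f_C(\hat x)=0$ by continuity. For each cell $\sigma$ containing $\hat x$, the linear map $\nabla f_\sigma(\hat x)$ agrees with the injective map $f'_C(\hat x;\cdot)$ on $\sigma-\hat x$. This set has interior points, so $\nabla_xg_\sigma(\hat x,1)=\nabla f_\sigma(\hat x)$ is nonsingular. By the implicit function theorem, the zeroes of $g_\sigma$ near $(\hat x,1)$ form the graph of a $C^1$ function $\xi_\sigma(t)$ with $\xi_\sigma(1)=\hat x$.

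Choose a small closed ball $B$ about $\hat x$ that meets only cells containing $\hat x$. Then choose $\delta>0$ so small that these descriptions hold in $W=B\times[1-\delta,1+\delta]$ and each $\xi_\sigma$ maps $[1-\delta,1]$ into the interior of $B$. The set $P^a\cap W$ is covered by the finitely many $C^1$ arcs
$$\Gamma_\sigma=\{(\xi_\sigma(t),t):1-\delta\le t\le1\},$$
each of which meets the boundary of $W$ in a single point.

Since $\gamma$ is injective, it meets the boundary of $W$ only finitely often. It visits $W$ at parameters arbitrarily close to $L$, so some tail $\gamma([r_0,L))$ lies in $W$. By (C), the length of this tail is at most the sum of the lengths of the $\Gamma_\sigma$. The initial piece $\gamma([0,r_0])$ is piecewise $C^1$, so $\gamma$ has finite length. It therefore converges, and its limit must be $(\hat x,1)$.

*Part 5.* Continuity gives $f_C(\hat x)=0$. If there is a graph with $T>1$, then $P^a$ is its portion over $[0,1)$, and convergence follows from the continuity of $x^a$ at $1$.

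Suppose that $f$ is subanalytic, and let $V$ be any closed ball about $(\hat x,1)$. The set $Z^a\cap V$ is the projection of the bounded set of all $(x,t,z,y)$ satisfying
$$(x,t)\in V,\quad 0\le t<1,\quad z=\pi_C(x),\quad y=f(z),\quad (1-t)(z-a)+ty+x-z=0.$$
The condition $y=f(z)$ is subanalytic and the others are semialgebraic. By (D), $Z^a\cap V$ has finitely many components.

Each of these components lies in $P^a$ or is disjoint from it, so $\gamma^{-1}(V)$ is a finite union of intervals. It contains points arbitrarily close to $L$, and hence contains some interval $[r_0,L)$. Since $V$ was arbitrary, $\gamma(r)\to(\hat x,1)$. $\square$

As in [9], parts 1 and 2 assert for $C^1$ functions that a suitable $T$ exists, and it may be small. Property $(*)$ gives somewhat more: throughout $Z^a$, condition (i) holds, and so does (ii) whenever $x$ is on the boundary of a cell. We claim (ii) on all of $Z^a$ only when $f$ is $C^2$.

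Nondegeneracy cannot be required for every $T$ allowed by part 1, even for linear $f$. If $f(x)=x$ and $C=\mathbb{R}^2_+$, then $x^a(t)=(1-t)a$ for all $t\ge0$, and $x^a(1)$ lies in four cells.

## 4 Counterexamples

Part 3 of [9, Theorem 1] assumes only that $f$ is $C^2$ and satisfies (3.1). It asserts, for almost all $a\in\mathbb{R}^n$, that $\{x^a(t):0\le t<1\}$ is bounded and has a zero of $f_C$ in its closure. This fails for two independent reasons.

### 4.1 Turning points

The function $x^a$ need not exist on $[0,1)$, even under (3.2). Take $C=\mathbb{R}$, $u=0$, $\rho=10$ and
$$f(x)=(x-10)(1+x^2),$$
and let $|a|<1/10$. Both (3.1) and (3.2) hold. The set $Z^a$ is the connected curve
$$\frac{t}{1-t}=s(x):=\frac{x-a}{(10-x)(1+x^2)},\qquad a\le x<10.$$
Here $s(a)=0$ and $s(x)\to\infty$ as $x\to10$, but
$$s(1)=\frac{1-a}{18}>\frac{2-a}{40}=s(2).$$
So $P^a=Z^a$ takes some value of $t$ at least three times and is not a graph over $t$. Turning points are a familiar feature of continuation methods, and they are the reason for using $\gamma$ in Theorem 1.

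### 4.2 Starting points

Even when $x^a$ exists on $[0,1)$, it can escape to infinity. The next result shows that for $C=\mathbb{R}^n$ the region (3.3) is, up to a null set, the largest that serves for all smooth $f$ satisfying (3.1).

**Proposition 2** *Let $C=\mathbb{R}^n$ and $\|u\|<\rho$. Suppose that $\|b+u\|+\|b-u\|>2\rho$ and $\|b\|\ne\rho$. Then there are a $C^\infty$ function $f$ satisfying (3.1) and a vector $v\ne0$ such that, for all $a$ near $b$, the set $P^a$ is the graph of*
$$x^a(t)=a+\frac{t}{1-t}\,v,\qquad 0\le t<1.$$
*This path is unbounded, and its closure contains no zero of $f$.*

**Proof** We first choose $v\neq0$ so that the ray $R=\{b+sv:s\ge0\}$ misses the compact set
$$K=\{c:\|c\|=\rho,\ \langle v,c-u\rangle\ge0\}.$$
If $\|b\|>\rho$, take $v=b$. If $\|b\|<\rho$, consider the open ball $\{c:\langle c-b,c-u\rangle<0\}$. Its center has norm less than $\rho$, and by hypothesis it contains points of norm greater than $\rho$. It therefore contains a point $c_0$ of norm $\rho$. Take $v=c_0-b$. Then $R$ meets the sphere only at $c_0$, and $c_0\notin K$.

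Let $2\eta>0$ be the distance from $R$ to $K$, and let $N$ be the open $\eta$-neighborhood of $R$. Choose a $C^\infty$ function $\phi:\mathbb{R}^n\to[0,1]$ equal to $0$ on $K$ and to $1$ on $N$, and set $f(x)=-\phi(x)v$. Then (3.1) holds by the definition of $K$.

If $\|a-b\|<\eta$, the points of $Z^a$ with $x\in N$ are exactly those of the stated graph. This graph is connected, and both open and closed in $Z^a$, so it equals $P^a$. Its image in $\mathbb{R}^n$ is a closed ray on which $f=-v\ne0$. $\square$

## References

[1] J. C. Alexander, T.-Y. Li, and J. A. Yorke. Piecewise smooth homotopies. In *Homotopy Methods and Global Convergence*, pages 1–14. Plenum Press, New York, 1983.

[2] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, and M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, version of November 2026.

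[3] S. Basu and A. Mohammad-Nezhad. On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565, 2025.

[4] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67:5–42, 1988.

[5] S. C. Billups and L. T. Watson. A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems. *SIAM Journal on Optimization*, 12:606–626, 2002.

[6] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Mathematics of Computation*, 32:887–899, 1978.

[7] F. Facchinei and J. S. Pang. Total stability of variational inequalities. Manuscript, Università di Roma "La Sapienza".

[8] K. J. Falconer. *The Geometry of Fractal Sets*. Cambridge University Press, 1985.

[9] M. C. Ferris, T. S. Munson, and D. Ralph. A homotopy method for mixed complementarity problems based on the PATH solver. Mathematical Programming Technical Report, University of Wisconsin–Madison, 1999.

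[10] D. Gale. The classification of 1-manifolds: a take-home exam. *American Mathematical Monthly*, 94:170–175, 1987.

[11] R. B. Kellogg, T.-Y. Li, and J. A. Yorke. A constructive proof of the Brouwer fixed-point theorem and computational results. *SIAM Journal on Numerical Analysis*, 13:473–483, 1976.

[12] M. Kojima and S. Shindo. Extensions of Newton and quasi-Newton methods to systems of $PC^1$ equations. *Journal of the Operations Research Society of Japan*, 29:352–374, 1986.

[13] S. M. Robinson. An implicit-function theorem for a class of nonsmooth functions. *Mathematics of Operations Research*, 16:292–309, 1991.

[14] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17:691–714, 1992.

[15] A. Sard. The measure of the critical values of differentiable maps. *Bulletin of the American Mathematical Society*, 48:883–890, 1942.

[16] H. Sellami. *A Continuation Method for Normal Maps*. PhD thesis, University of Wisconsin–Madison, 1994.

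[17] H. Sellami. A homotopy continuation method for solving normal equations. *Mathematical Programming*, 82:317–337, 1998.

[18] H. Sellami and S. M. Robinson. Implementation of a continuation method for normal maps. *Mathematical Programming*, 76:563–578, 1997.
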